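# Planar Obstacles Can Force a Curse of Dimensionality on the Reach–Avoid Sets of a DeepONet

Claude

*Autonomous unpublished manuscript*

**Abstract.** RA-PI-DeepONet predicts a reach-avoid set from an avoid function through $p$ branch–trunk products. In applications, the avoid function depends on only a few of the $n$ state coordinates, and only the sign of the prediction determines the set. We show that these two simplifications need not make $p$ small. We consider 1-Lipschitz avoid functions bounded by one, and require correct classification of the states whose value is at least $\epsilon$ in magnitude. For every $n\ge3$, we construct a smooth control system, a planar vehicle with $n-2$ constant current parameters in its state, for which planar obstacles force $p\ge c_n\epsilon^{-n}/\ln^{n-1}(1/\epsilon)$ for small $\epsilon$. The bound holds for all sensors, branch networks, and trunk networks, and it matches a full state-space grid up to the logarithmic factor. In contrast, if the avoid function depends on one coordinate, then $p=O(1/\epsilon)$ suffices for every game with bounded Lipschitz data, in every dimension. Finally, at $\epsilon=10^{-4}$ our system requires $p\ge2^n$, whereas a ReLU network of size polynomial in $n$ that processes the obstacles and the state jointly approximates the value function itself to within $\epsilon$.

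## I. Introduction

*Hamilton–Jacobi reachability* describes the states from which a target can be reached safely as a sublevel set of a value function [1], [2]. Grid solvers scale exponentially with the state dimension and must be run again when the obstacles move. This has prompted learned models conditioned on the environment [3]–[6]. Kokolakis et al. [7] proposed *RA-PI-DeepONet*, which applies the DeepONet architecture [8] to the map from avoid functions to value functions. They proved universal approximation on compact classes, without a bound on the *latent dimension* $p$, the number of branch–trunk products.

Two features of [7] suggest that a small $p$ might suffice. First, the obstacles in its experiments depend only on position. A planar obstacle field is described to accuracy $\epsilon$ by $O(\epsilon^{-2})$ numbers, whatever the number of other states. Second, the final output is a *neural reach-avoid set*, and sets can be much cheaper than values. For example, the signed distance functions of all balls in $\mathbb R^n$ span an infinite-dimensional space, but the $n+2$ functions $1,x_1,\dots,x_n,\|x\|^2$ reproduce their signs.

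Earlier *lower bounds for DeepONets* concern errors in values. Lanthaler, Mishra, and Karniadakis [9] bound the error by a spectral tail of the output covariance, and [10] separates linear from nonlinear reconstruction for transport problems. Further bounds concern general operator classes [11] and noisy training data [12]. They do not constrain a network that only has to produce correct signs.

The relevant quantity for signs is the *sign-rank*, which has also been used to study inner-product retrieval models [13]. The standard tool for large lower bounds is Forster's method [14], developed in [15], [16]. For the patterns constructed below, Forster's spectral bound gives order $\epsilon^{-n/2}$, and the VC dimension is only $O(\epsilon^{-2})$. We obtain the full exponent by combining Forster's normalization with hypercontractivity. We are not aware of an earlier latent-dimension lower bound for neural reach-avoid sets.

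*Contributions.* We prove three results. First, for every game with bounded Lipschitz data, $p=O(\epsilon^{-n})$ suffices, and $p=O(\epsilon^{-1})$ suffices when the avoid functions depend on one coordinate. Second, for each $n\ge3$ we construct a game in which two coordinates already force $p\ge c_n\epsilon^{-n}/\ln^{n-1}(1/\epsilon)$. The hard obstacles are unions of equal, possibly overlapping disks. Third, in that game, a network without the branch–trunk structure handles all planar avoid functions in our class with size polynomial in $n$ and $1/\epsilon$.

*Notation.* We write $[N]\triangleq\{1,\dots,N\}$. The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$, and $\operatorname{dist}$ is Euclidean distance. The supremum of $|f|$ over $X$ is $\|f\|_{\infty,X}$.

## II. Neural Reach-Avoid Sets

This section recalls the game and the architecture of [7]. We then define the latent dimension needed to predict reach-avoid sets and bound it from above.

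Consider the system
$$\dot x(t)=F(x(t),u(t),d(t)),\qquad x(0)=x\in\mathbb R^n,\quad 0\le t\le T,$$
with measurable inputs in nonempty compact sets $U$ and $D$. The map $F$ is bounded, continuous, and Lipschitz in $x$ uniformly in the inputs. Fix a bounded Lipschitz *reach function* $r$. For an *avoid function* $a$, the value at the initial time is
$$V_a(x)\triangleq\inf_\gamma\sup_{d(\cdot)}\min_{\tau\in[0,T]}\max\Big\{r(x(\tau)),\ \max_{t\in[0,\tau]}a(x(t))\Big\},$$
where $u=\gamma[d]$ and $\gamma$ ranges over nonanticipative strategies.

Let $\mathcal A_k$ be the class of 1-Lipschitz functions $a:\mathbb R^n\to[-1,1]$ that depend only on $x_1,\dots,x_k$. Let $\Omega$ be a compact set of initial states, and let $\Omega'$ be a compact set containing all trajectories from $\Omega$. There is $L>0$ such that, for $a,a'\in\mathcal A_n$ and $x,x'\in\Omega$,
$$a(x)\le V_a(x)\le\max\{r(x),a(x)\},\tag{1}$$
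$$|V_a(x)-V_{a'}(x')|\le\|a-a'\|_{\infty,\Omega'}+L\|x-x'\|.\tag{2}$$
Inequality (1) follows from the definition. Inequality (2) combines the Lipschitz estimate of [7] with Grönwall's lemma.

Let $\bar a$ be the vector of values of $a$ at finitely many fixed sensors. At the initial time, an RA-PI-DeepONet outputs
$$\hat V_a(x)\triangleq\max\{r(x),a(x)\}+T\Big(\sum_{l=1}^p\mathcal B_l(\bar a)\,\mathcal N_l(x)+b_0\Big).\tag{3}$$
The *branch* $\mathcal B$ and *trunk* $\mathcal N$ are networks of any size with a fixed continuous nonpolynomial activation. After the masking step of [7], the neural reach-avoid set is
$$\hat{\mathcal S}(a)\triangleq\big\{x\in\Omega:\ a(x)\le0,\ \min\{r(x),\hat V_a(x)\}\le0\big\}.\tag{4}$$

We call $\hat{\mathcal S}(a)$ *$\epsilon$-correct* if it contains every $x\in\Omega$ with $V_a(x)\le-\epsilon$ and no $x$ with $V_a(x)\ge\epsilon$. Let $p_k(\epsilon)$ be the least $p$ for which one network is $\epsilon$-correct for all $a\in\mathcal A_k$.

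By (1), the set (4) is $\epsilon$-correct if $\hat V_a$ has the strict sign of $V_a$ wherever $|V_a|\ge\epsilon$. In particular, uniform error below $\epsilon$ implies $\epsilon$-correctness. Lower bounds on $p_k(\epsilon)$ therefore also apply to the universal approximation theorem of [7].

The next lemma reduces upper bounds to a question about linear spaces.

**Lemma 1.** *Let $E$ be a $p$-dimensional space of real functions on $\Omega$, not necessarily continuous. Suppose that for every $a\in\mathcal A_k$, some $f_a\in E$ has the strict sign of $V_a$ wherever $|V_a|\ge\epsilon/2$. Then $p_k(\epsilon)\le p$.*

*Proof.* Take an $\epsilon/16$-net of $\Omega'$ as sensors, so that $\|a-a'\|_{\infty,\Omega'}\le\|\bar a-\bar a'\|_\infty+\epsilon/8$.

On the compact closure of $\{\bar a:a\in\mathcal A_k\}$, choose a finite continuous partition of unity $(\phi_\mu)$ subordinate to maximum-norm balls of radius $\epsilon/8$ about points $\bar a_\mu$, with $a_\mu\in\mathcal A_k$. On $\Omega$, choose one, $(\psi_\nu)$, subordinate to balls of radius $\epsilon/(4L)$ about points $x_\nu\in\Omega$. Set
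$$g(\bar a,x)\triangleq\sum_{\mu,\nu}\phi_\mu(\bar a)\,\psi_\nu(x)\,f_{a_\mu}(x_\nu).$$
Expanding the $f_{a_\mu}$ in a basis of $E$ writes $g$ as a sum of $p$ products of a continuous function of $\bar a$ and a continuous function of $x$.

If $|V_a(x)|\ge\epsilon$, then by (2) every term of positive weight has the strict sign of $V_a(x)$. There are finitely many terms, so $g$ has this sign with a uniform positive margin. Rescale $g$ so that $T$ times the margin exceeds $2(1+\|r\|_{\infty,\Omega})$. Approximating its factors uniformly by networks [17] preserves half the margin, which dominates the first term of (3). ∎

**Theorem 1.** *For every game as above, there is $C>0$ such that $p_k(\epsilon)\le C\epsilon^{-n}$ for all $k\le n$ and $\epsilon\in(0,1)$. Moreover, if the first coordinates of the points of $\Omega'$ lie in an interval of length $\Delta>0$, then*
$$p_1(\epsilon)\le2\lceil3\Delta/\epsilon\rceil+1.$$

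*Proof.* For the first claim, partition $\Omega$ into $O(\epsilon^{-n})$ sets of diameter less than $\epsilon/(2L)$. Apply Lemma 1 to the piecewise constant functions, sampling $V_a$ once in each set.

For the second, cover the interval by $K\triangleq\lceil3\Delta/\epsilon\rceil$ consecutive closed cells $I_1,\dots,I_K$ of length $\epsilon/3$. For $i\le j$, let $S_{ij}\subseteq\Omega$ consist of the states from which some strategy, against every $d(\cdot)$, reaches $\{r\le0\}$ by time $T$ while keeping $x_1\in I_i\cup\dots\cup I_j$. These sets increase with $j$ and do not depend on $a$.

Let $\beta_i(x)$ be the least $j\ge i$ with $x\in S_{ij}$, or $K+1$ if there is none. Let $\theta_i$ be the indicator of $\{x_1\ge\min I_i\}$.

Given $a\in\mathcal A_1$, call a cell *free* if $a\le0$ somewhere on it. A *run* $(i,j)$ is a maximal string $I_i,\dots,I_j$ of free cells. Distinct runs occupy disjoint closed intervals. Let $S$ be the union of the $S_{ij}$ over all runs.

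If $V_a(x)<0$, some strategy reaches the target while keeping $a<0$. By continuity it remains in the initial run, so $x\in S$. Conversely, $a\le\epsilon/3$ on free cells, so $V_a\le\epsilon/3$ on $S$. Define
$$f_a\triangleq1+\sum_{\text{runs }(i,j)}(8K)^i\,\theta_i\cdot\big(\beta_i-j-\tfrac12\big).$$

Fix $x$. If no run has $\theta_i(x)=1$, then $x\notin S$ and $f_a(x)=1$. Otherwise, the last such run $(i,j)$ is the only one that can contain $x_1$. Its term has magnitude at least $(8K)^i/2$ and is negative exactly when $x\in S_{ij}$. The remaining terms, including the constant, have total magnitude at most
$$K\sum_{l=0}^{i-1}(8K)^l\le(8K)^i/4.$$
Thus $f_a<0$ on $S$ and $f_a>0$ elsewhere. Lemma 1 applies to the span of the $2K+1$ functions $1,\theta_i,\theta_i\beta_i$. ∎

## III. A Lower Bound for Planar Obstacles

We now show that a second obstacle coordinate can raise the exponent from $1$ to $n$. We first define the system. Next, we build obstacle fields for which the safety of a state is a product of $n-1$ freely chosen signs. Finally, we show that no space of small dimension reproduces all such products.

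### A. A Vehicle in a Shear Current

Let $n\ge3$ and $m\triangleq n-2$. The state $x=(s,y,z)$ consists of a position $q=(s,y)$ and current parameters $z\in\mathbb R^m$. As in parameter-conditioned reachability [3], the parameters are states with zero dynamics. There is no adversary.

Fix two smooth functions, independent of $n$:

- $\chi:\mathbb R\to[0,1]$ is supported in $[0,1]$ and equals $1$ on $[\frac14,\frac34]$.
- $\Lambda:\mathbb R\to[0,\frac18]$ is supported in $[\frac13,\frac23]$ and satisfies $\Lambda(\frac12)=\frac18$ and $|\Lambda'|\le1$.

The dynamics are
$$\dot s=u_1,\qquad\dot y=u_2+w(s,z),\qquad\dot z=0,\qquad u\in[-1,1]^2,\tag{5}$$
where the current consists of $m$ parallel jets,
$$w(s,z)\triangleq\sum_{j=1}^m\big(2\chi(s-j)+z_j\Lambda'(s-j)\big),\qquad z\in[0,1]^m.$$
Outside $[0,1]$, each $z_j$ is smoothly saturated so that the vector field is bounded. The current vanishes for $s\le1$, for $s\ge m+1$, and at integer $s$. We take
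$$\Omega\triangleq[0,1]^n,\qquad T\triangleq3n,\qquad r(x)\triangleq\max\{-1,\min\{1,n-s\}\}.\tag{6}$$
The task is to cross to $\{s\ge n\}$. The game does not depend on $\epsilon$.

### B. A Family of Obstacle Fields

Let $0<\epsilon\le1/600$, $N\triangleq\lfloor1/(200\epsilon)\rfloor\ge3$, and $h\triangleq1/(8N)$. Choose sign tables
$$\sigma_0:[N]^2\to\{\pm1\},\qquad\sigma_1,\dots,\sigma_m:[N]\to\{\pm1\}.$$
We describe a compact planar set $G$ in the coordinates $(s,\eta)$, where $\eta\triangleq y-s$. "Horizontal" means that $\eta$ is constant. The set has four kinds of pieces.

1. *Piers.* For $j\in[m+1]$ and $\ell\in\{-j,-j+2,\dots,j\}$, pier $(j,\ell)$ is $\{j\}\times[\ell-\frac34,\ell+\frac34]$.

2. *Channels.* For each pier $(j,\ell)$ with $j\le m$ and each $i\in[N]$, channel $(j,\ell,i)$ is the graph of
$$g(s)\triangleq\ell+\frac{\sigma_j(i)}2+\frac iN\Big(\frac18+\Lambda(s-j)\Big),\qquad s\in[j,j+1].\tag{7}$$
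It joins pier $(j,\ell)$ to pier $(j+1,\ell+\sigma_j(i))$. Its first and last thirds are horizontal.

3. *Combs.* The upper comb has spine $[0,1]\times\{\frac12\}$ and teeth $\{(4b+1)h\}\times[0,\frac12]$, $b\in[N]$. The lower comb has spine $[0,1]\times\{-\frac12\}$ and teeth $\{(4b-1)h\}\times[-\frac12,\frac14]$, $b\in[N]$. The spines meet piers $(1,1)$ and $(1,-1)$, respectively. For each $(b,c)\in[N]^2$, a horizontal *ramp* of length $h$ joins $(4bh,2ch)$ to the tooth at $s=(4b+\sigma_0(b,c))h$. The ramp belongs to that tooth's comb.

4. *Exits.* For each pier $(m+1,\ell)$ with $\ell\equiv m+1\pmod4$, there is an exit $[m+1,m+3]\times\{\ell\}$.

We enclose $G$ with disks in the original coordinates $(s,y)$. Let $Z$ be the set of points $v\in\epsilon\mathbb Z^2$ with $3\epsilon\le\operatorname{dist}(v,G)\le5\epsilon$, and define
$$a_\sigma(x)\triangleq\max\Big\{-1,\ 2\epsilon-\min_{v\in Z}\|q-v\|\Big\}\in\mathcal A_2.\tag{8}$$
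This is the formula used in the planar experiment of [7], here with $O(n^2\epsilon^{-2})$ overlapping disks. Every point of the plane is within $\epsilon$ of the lattice. Hence
$$a_\sigma\le-\epsilon\ \text{ on }G,\qquad a_\sigma\ge\epsilon\ \text{ wherever }\operatorname{dist}(q,G)=4\epsilon.\tag{9}$$

Let $\mathcal I\triangleq[N]^2\times[N]^m$. For $\mathbf i=(i_0,i_1,\dots,i_m)\in\mathcal I$ with $i_0=(b,c)$, define the *test state* $x^{\mathbf i}\in\Omega$ by
$$(s,\eta)=(4bh,2ch),\qquad z_j=i_j/N.$$
These $N^n$ states do not depend on the tables. Put
$$\xi_{\mathbf i}\triangleq\prod_{j=0}^m\sigma_j(i_j).\tag{10}$$

**Proposition 1.** *If $\xi_{\mathbf i}=1$, then $V_{a_\sigma}(x^{\mathbf i})\le-\epsilon$. If $\xi_{\mathbf i}=-1$, then $V_{a_\sigma}(x^{\mathbf i})\ge\epsilon$.*

*Proof.* Let $\ell_j\triangleq\sum_{k=0}^{j-1}\sigma_k(i_k)$ for $j\in[m+1]$. Then $\xi_{\mathbf i}=1$ exactly when $\ell_{m+1}\equiv m+1\pmod4$, that is, when pier $(m+1,\ell_{m+1})$ has an exit.

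*Step 1: A safe route.* Suppose $\xi_{\mathbf i}=1$. On combs, piers, and exits we have $w=0$. There, the controls $\pm(1,1)$ move horizontally and $\pm(0,1)$ move vertically. On $[j,j+1]$, the control $(1,1-2\chi(s-j))$ gives $\dot s=1$ and $\dot\eta=z_j\Lambda'(s-j)$. It therefore follows channel $(j,\ell_j,i_j)$ exactly.

The vehicle can thus follow its comb to pier $(1,\ell_1)$, visit the piers $(j,\ell_j)$ in turn, and take the exit to $s=m+3$, where $r=-1$. This takes time at most $2+\frac32(m+1)+m+2\le T$. The route lies in $G$, so (9) gives the first claim.

For the second claim, suppose $V_{a_\sigma}(x^{\mathbf i})<\epsilon$. Some trajectory then has $a_\sigma<\epsilon$ on $[0,\tau]$ and $r(x(\tau))<\epsilon$. We show that $\xi_{\mathbf i}=1$.

*Step 2: Locating the trajectory.* The trajectory starts on $G$, so by (9) it stays at Euclidean distance less than $4\epsilon$ from $G$ on $[0,\tau]$. Say that a point is *near* a set if their maximum-norm distance in the coordinates $(s,\eta)$ is less than $\delta\triangleq h/4$. Since $4\sqrt2\,\epsilon<\delta$, the trajectory stays near $G$.

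Define *station* $(j,\ell)$ as pier $(j,\ell)$ together with the horizontal thirds of channels, the comb, and the exit that are attached to it, where present. Distinct stations are at least $h$ apart:

- Stations with different $j$ are at least $\frac13$ apart in $s$.
- Stations with the same $j\ge2$ are at least $\frac12$ apart in $\eta$.
- For $j=1$, a tooth is at least $h$ from every tooth or ramp of the other comb, and distinct ramps are at least $2h$ apart. All other pairs of pieces from the two stations are at least $\frac14$ apart.

For $j\in[m]$, let $J_j\triangleq\{j+\frac14\le s\le j+\frac34\}$. Since $\delta<\frac1{12}$, a point of the trajectory outside the interiors of these bands is near exactly one station.

A point of the trajectory in $J_j$ is near a channel over $[j,j+1]$. The functions (7) are 1-Lipschitz, so that channel satisfies
$$|\eta-g(s)|<2\delta.\tag{11}$$
Distinct channels over $[j,j+1]$ differ in height by at least $h=4\delta$ at every $s$. The channel in (11) is therefore unique, and it cannot change while the trajectory remains in $J_j$. On either edge of $J_j$, the nearby station is the one at the corresponding end of this channel.

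Consequently, the trajectory can change stations only by crossing a whole band, in either direction, along a channel that joins the two stations.

*Step 3: Only matching channels can be crossed.* In $J_j$, let $Y\triangleq\eta-z_j\Lambda(s-j)$. There $\chi(s-j)=1$, so (5) gives, for every control,
$$\dot Y=(1+u_2)+(1-u_1)\big(1+z_j\Lambda'(s-j)\big)\ge0.$$
Consider a crossing along channel $(j,\ell,i)$, and let $g_0$ be the common height of its ends. By (7) and (11),
$$\Big|Y-g_0-\frac{i-i_j}N\,\Lambda(s-j)\Big|<2\delta.$$
On both edges of the band, $\Lambda(s-j)=0$ and so $|Y-g_0|<2\delta$. Since $Y$ is monotone, this inequality holds throughout the crossing. At $s=j+\frac12$ we obtain
$$\frac{|i-i_j|}{8N}<4\delta=\frac1{8N}.$$
Hence $i=i_j$.

*Step 4: The exit.* By Step 3, every change of station is between some $(j,\ell)$ and $(j+1,\ell+\sigma_j(i_j))$. It therefore preserves $\ell-\ell_j$. This difference starts at zero, since the initial station is $(1,\ell_1)$.

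At time $\tau$ we have $s>m+2-\epsilon$, so the vehicle is near an exit. That exit belongs to station $(m+1,\ell_{m+1})$, and hence $\xi_{\mathbf i}=1$. ∎

### C. Sign Patterns of Products

The patterns (10) are parities of table look-ups, as in the pattern matrices of [15]. We use two published results.

*Forster's normalization* [14], restated in [18, Lemma 26]. Let $M\ge p$, and let $v_1,\dots,v_M\in\mathbb R^p$ be such that any $p$ of them are linearly independent. Then there is an invertible matrix $A$ for which the vectors $\tilde v_i=Av_i/\|Av_i\|$ satisfy $\sum_i\tilde v_i\tilde v_i^\top=(M/p)I_p$.

*Bonami's hypercontractive inequality* [19, Theorem 9.21]. If $X$ is a real polynomial of degree at most $k$ in independent uniform signs and $\kappa\ge2$, then
$$\mathbb E|X|^\kappa\le\big((\kappa-1)^k\,\mathbb EX^2\big)^{\kappa/2}.$$

A subspace $E\subseteq\mathbb R^{\mathcal I}$ *realizes* $\xi$ if some $f\in E$ satisfies $\xi_{\mathbf i}f_{\mathbf i}>0$ for all $\mathbf i$. Define
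$$p^\star\triangleq\frac{N^n}{\mathrm e^n(2\ln N)^{n-1}}.\tag{12}$$

**Proposition 2.** *Let all table entries be independent uniform signs. A fixed subspace $E\subseteq\mathbb R^{\mathcal I}$ of dimension $p\ge1$ realizes the pattern (10) with probability at most $(p/p^\star)^{\ln N}$.*

*Proof.* Put $M\triangleq N^n$ and write $E=\{(\langle b,v_{\mathbf i}\rangle)_{\mathbf i}:b\in\mathbb R^p\}$. For each pattern realized by $E$, fix a vector $b$ realizing it. This gives finitely many strict inequalities. They survive a small perturbation after which any $p$ of the $v_{\mathbf i}$ are independent. They also survive Forster's normalization, with $b$ replaced by $A^{-\top}b$.

These changes depend only on $E$ and lose no realized pattern. We may therefore assume
$$\|v_{\mathbf i}\|=1,\qquad\sum_{\mathbf i}v_{\mathbf i}v_{\mathbf i}^\top=\frac MpI_p.$$
The orthogonal projection $\Pi$ onto $E$ then has entries $\Pi_{\mathbf i\mathbf j}=(p/M)\langle v_{\mathbf i},v_{\mathbf j}\rangle$. In particular, every diagonal entry equals $p/M$.

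If $f\in E$ realizes $\xi$, then
$$\sum_{\mathbf i}|f_{\mathbf i}|=\langle\xi,f\rangle=\langle\Pi\xi,f\rangle\le\|\Pi\xi\|_\infty\sum_{\mathbf i}|f_{\mathbf i}|.$$
Thus a realized pattern satisfies $\|\Pi\xi\|_\infty\ge1$.

The $\xi_{\mathbf j}$ are distinct multilinear monomials of degree $n-1$ in the table entries, so they are orthonormal. Hence $(\Pi\xi)_{\mathbf i}$ is a polynomial of degree $n-1$ with
$$\mathbb E(\Pi\xi)_{\mathbf i}^2=\sum_{\mathbf j}\Pi_{\mathbf i\mathbf j}^2=\Pi_{\mathbf i\mathbf i}=\frac pM.$$
Take $\kappa\triangleq2\ln N\ge2$, so that $M=(\mathrm e^n)^{\kappa/2}$. A union bound, Markov's inequality, and Bonami's inequality yield
$$\mathbb P\big(\|\Pi\xi\|_\infty\ge1\big)\le M\Big(\frac{\kappa^{n-1}p}{M}\Big)^{\kappa/2}=\Big(\frac p{p^\star}\Big)^{\ln N}.\qquad∎$$

### D. The Required Latent Dimension

Combining the two propositions gives our main result.

**Theorem 2.** *Let $n\ge3$ and $0<\epsilon\le1/600$, and consider the game (5)–(6). Let $N=\lfloor1/(200\epsilon)\rfloor$, let $p^\star$ be given by (12), and draw $a_\sigma$ from (8) with independent uniform table entries. Every fixed RA-PI-DeepONet of latent dimension $p$ satisfies*
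$$\mathbb P\big(\hat{\mathcal S}(a_\sigma)\text{ is }\epsilon\text{-correct}\big)\le\Big(\frac{p+1}{p^\star}\Big)^{\ln N}.\tag{13}$$
*Consequently, $p_2(\epsilon)\ge p^\star-1$. For each fixed $n$, there are $c_n,C_n>0$ such that, for all sufficiently small $\epsilon$,*
$$\frac{c_n\,\epsilon^{-n}}{\ln^{n-1}(1/\epsilon)}\le p_2(\epsilon)\le C_n\,\epsilon^{-n}.\tag{14}$$
*Moreover, $p_2(10^{-4})\ge2^n$ for every $n\ge3$.*

*Proof.* At every test state, $r=1$ and $a_\sigma<0$. By (3) and (4), $x^{\mathbf i}\in\hat{\mathcal S}(a_\sigma)$ exactly when
$$f_{\mathbf i}\triangleq1+Tb_0+T\sum_{l=1}^p\mathcal B_l(\bar a_\sigma)\,\mathcal N_l(x^{\mathbf i})\le0.$$
The vector $f$ lies in the space $E$ spanned by the constant vector and the $p$ vectors $(\mathcal N_l(x^{\mathbf i}))_{\mathbf i}$. This space does not depend on $\sigma$.

Suppose the prediction is $\epsilon$-correct. By Proposition 1, $f_{\mathbf i}\le0$ when $\xi_{\mathbf i}=1$ and $f_{\mathbf i}>0$ otherwise. For a sufficiently small constant $c>0$, the vector $c-f\in E$ then realizes $\xi$. Proposition 2 gives (13).

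A network that is $\epsilon$-correct on all of $\mathcal A_2$ makes the probability equal to one, so $p+1\ge p^\star$. Together with Theorem 1, this proves (14). At $\epsilon=10^{-4}$ we have $N=50$ and $N/(2\mathrm e\ln N)>2$, so $p^\star>(2\ln50)\,2^n>2^n+1$. ∎

The proof uses nothing about how the coefficients $\mathcal B_l$ are computed or trained. It also covers a monotone output nonlinearity, or a threshold recalibrated for each obstacle field as in [5]. On the test states, either change amounts to adding a constant to $f$.

## IV. Processing the Obstacles and the State Jointly

It remains to determine whether the game or the architecture causes the exponential cost. We show that it is the architecture, by writing a standard dynamic programming scheme as a network.

**Theorem 3.** *There is an absolute constant $C$ with the following property. For the game (5)–(6) with any $n\ge3$ and any $\epsilon\in(0,1)$, there is a ReLU network $\Phi$ with at most $(n/\epsilon)^C$ sensors, neurons, and weights such that*
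$$|\Phi(\bar a,x)-V_a(x)|<\epsilon,\qquad a\in\mathcal A_2,\quad x\in\Omega.$$

*Proof.* For $z\in[0,1]^m$ we have $|w|\le3$, and $w$ has a Lipschitz constant $L_w$ in $s$ that is independent of $n$. Put $C_0\triangleq2+2L_w$ and $\rho\triangleq T/K\le1$, for an integer $K$ chosen below. Place sensors on the planar grid
$$\Xi\triangleq\rho^2\mathbb Z^2\cap[-5T,5T]^2.$$
We regard $r$ and $a$ as functions of position. For $x=(q,z)$ and $v,v'\in\Xi$, define the defect
$$\omega(v,v')\triangleq\max\Big\{0,\ \Big\|\frac{v'-v}\rho-\big(0,w(v_1,z)\big)\Big\|_\infty-1\Big\}.$$
The cost of a grid sequence $v^0,\dots,v^k$, with $0\le k\le K$, is the largest of the numbers
$$r(v^k),\qquad a(v^i),\qquad\frac{\|v^0-q\|_\infty}{C_0\rho}-2,\qquad\frac{\omega(v^i,v^{i+1})}{C_0\rho}-2,$$
over all applicable $i$. Let $\Phi$ be the least cost.

*Upper estimate.* Given a trajectory and a stopping time $\tau$, round its positions at the times $i\rho\le\tau$ to $\Xi$. The initial error and all defects are at most $C_0\rho$. The last two kinds of terms are then at most $-1$ and do not affect the cost. Since the speed is bounded and $r,a$ are 1-Lipschitz, $\Phi\le V_a(x)+O(\rho)$. Taking $\tau=0$ also shows $\Phi\le1$.

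*Lower estimate.* Since $\Phi\le1$, a minimizing sequence has initial error and defects at most $3C_0\rho$. Choose $u^i\in[-1,1]^2$ with
$$\big\|v^{i+1}-v^i-\rho\big(u^i+(0,w(v^i_1,z))\big)\big\|_\infty\le3C_0\rho^2,$$
and apply $u^i$ on $[i\rho,(i+1)\rho)$. Summing the errors in $s$ gives $|s(i\rho)-v_1^i|=O(T\rho)$. The current does not depend on $y$, so a second summation gives $|y(i\rho)-v_2^i|=O(T^2\rho)$. Between these times the position moves by $O(\rho)$. Stopping at $k\rho$ shows $V_a(x)\le\Phi+O(T^2\rho)$.

All implied constants are absolute. Thus $K$ of order $n^3/\epsilon$ gives error below $\epsilon$, and $|\Xi|$ is polynomial in $n/\epsilon$.

*Network size.* Starting from $\Psi_0(v)\triangleq\max\{r(v),a(v)\}$, compute
$$\Psi_{k+1}(v)=\min\Big\{\Psi_0(v),\ \min_{v'\in\Xi}\max\Big\{a(v),\frac{\omega(v,v')}{C_0\rho}-2,\Psi_k(v')\Big\}\Big\},$$
$$\Phi=\min_{v\in\Xi}\max\Big\{\frac{\|v-q\|_\infty}{C_0\rho}-2,\ \Psi_K(v)\Big\}.$$
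For fixed $v$, the function $w(v_1,z)$ is affine in $z$. The recursion is therefore a circuit of $O(K|\Xi|^2)$ affine, minimum, and maximum gates with two inputs each. Such a circuit is represented exactly by a ReLU network of polynomial size. ∎

## V. Conclusion

For bounded Lipschitz avoid functions, the worst-case latent dimension of an $\epsilon$-correct DeepONet is $O(\epsilon^{-1})$ with one obstacle coordinate and $\epsilon^{-n+o(1)}$ with two. In our example, restricting to planar obstacles and asking only for sets saves at most a polylogarithmic factor over a state-space grid. Joint processing of the obstacles and the state reduces the cost there to a polynomial in $n$ and $1/\epsilon$.

The lower bound guarantees a misclassified state with $|V_a|\ge\epsilon$, but not a fixed fraction of misclassified volume. It also uses many small obstacles and $n-2$ unactuated states. Whether the logarithmic factor in (14) can be removed, and which exponent holds for fully actuated systems, remain open.
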